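# Narrower Margins: Variational Classification, Margins and Doubly Exponential Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, a regularised linear classifier approaches the maximal margin direction as soon as its loss passes the ratio test of Rosset, Zhu and Hastie. Buet-Golfouse linked the failure of this test to fat-tailed latent errors and asked what happens in Gaussian process classification. We answer for the mean of the full-covariance Gaussian variational approximation, as the prior variance goes to infinity. The loss may be any continuous non-increasing function that vanishes at $+\infty$, is unbounded at $-\infty$ and gives an objective that is not identically infinite. We find a necessary and sufficient condition for margin maximisation and show that one sample of four points detects every failure. It follows that no continuous latent error distribution with $0<F<1$, symmetric or not, maximises the margin on all separable samples. On linearly independent samples some symmetric distributions do, but their tails must be as thin as $\exp(-e^{ct^2})$ along a sequence, and this bound is attained for every $c>0$. Finally, for the usual losses and data with linearly independent support in the unit ball and margin $\gamma$, the worst-case test error of the limiting classifier is asymptotic to $1/(\gamma\sqrt n)$ as $\gamma\to0$ and $n\gamma^2\to\infty$. The maximal margin classifier has error at most $1/(\gamma^2n)$.

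## Introduction

Margin maximisation (Vapnik, 1998) gives a common description of many classifiers on separable data. (Rosset et al., 2003) proved that the normalised regularised estimator tends to the maximal margin direction whenever

$$\lim_{t\to+\infty}\frac{\ell((1-\varepsilon)t)}{\ell(t)}=+\infty\quad\text{for all }\varepsilon\in(0,1).\tag{1}$$

(Nacson et al., 2019) and (Ji et al., 2020) showed that polynomial tails behave differently, and the latter quantified the margin that is lost.

(Buet-Golfouse, 2021) studied the converse for convex differentiable losses and read Eq. (1) as a statement about the errors of a latent threshold model. Gaussian and logistic errors maximise the margin, while Student and Cauchy errors do not. That paper suggests that the distinction carries over to other methods based on a margin loss, and it names Gaussian process classification as an open case.

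The regularised estimator is the posterior mode of a Gaussian process classifier, so the distinction does hold for the Laplace approximation. The exact posterior tends to the prior restricted to the separating cone, whatever the tails; see (Herbrich et al., 2001) for this limit object and (Di Gennaro et al., 2026) for the logistic case. Our subject is the Gaussian variational approximation (Seeger, 1999; Opper and Archambeau, 2009), on which the scalable classifier of (Hensman et al., 2015) is built.

(Nickisch and Rasmussen, 2008) compare these approximations, including at large prior variance. (Wenger et al., 2025) characterise the implicit bias of variational training once the Kullback–Leibler term is removed. Classifiers that fit a Gaussian or an ellipsoid inside the separating cone appear in (Crammer et al., 2009; Momma et al., 2010). We know of no earlier criterion for the variational mean to maximise the margin.

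**Contributions** Under the assumptions set out below, we answer three questions.

- *What replaces Eq. (1)?* We give one criterion for linearly independent samples and another for all separable samples. Each is necessary and sufficient, with no convexity or differentiability (Theorems 1 and 2).
- *How thin must the latent errors be?* For linearly independent samples and symmetric errors, the threshold moves from polynomial tails to $\exp(-e^{ct^2})$, and it is attained. For all separable samples no error distribution works, although some convex losses do (Theorem 3 and Section 4).
- *What is lost with the usual losses?* For distributions with linearly independent support, we determine the worst-case test error of the limiting classifier, including its leading constant when $\gamma\to0$ and $n\gamma^2\to\infty$ (Theorem 4).

**Setup and definitions** We observe features $h(\mathbf x_i)\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$, and write $z_i=y_ih(\mathbf x_i)$ for $i=1,\dots,n$. The sample is separable, so that $\gamma_*=\max_{\|u\|=1}\min_iu^Tz_i>0$. The maximiser $u_*$ is unique. The loss $\ell:\mathbb R\to[0,\infty)$ is continuous and non-increasing, with $\ell(+\infty)=0$ and $\ell(-\infty)=+\infty$.

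The prior $\beta\sim N(0,\lambda^{-1}I)$ makes $\beta^Th$ a Gaussian process. A strictly positive definite kernel at distinct inputs corresponds to linearly independent $z_i$. Let $G$ be a standard normal variable with c.d.f. $\Phi$, and put $\ell_\sigma(m)=\mathbb E\,\ell(m+\sigma G)$. The variational approximation $N(\mu,\Sigma)$ minimises the expected loss plus the Kullback–Leibler divergence to the prior. Up to a constant, this objective is

$$L_\lambda(\mu,\Sigma)=\sum_{i=1}^n\ell_{\sigma_i}(m_i)-\frac12\log\det\Sigma+\frac\lambda2\big(\|\mu\|^2+\operatorname{tr}\Sigma\big),\tag{2}$$

where $m_i=\mu^Tz_i$ and $\sigma_i^2=z_i^T\Sigma z_i$. The prediction at $\mathbf x$ is the sign of $\mu^Th(\mathbf x)$. By Fischer's determinant inequality, a minimiser coincides with the prior on the orthogonal complement of the sample. We therefore assume that the $z_i$ span $\mathbb R^d$.

Define the *critical scale* $\bar\sigma\in[0,+\infty]$ by

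$$\frac1{2\bar\sigma^2}=\limsup_{t\to+\infty}\frac{\log\ell(-t)}{t^2}.$$

Monotonicity gives, for every real $x$,

$$\ell_\sigma(m)\ge\ell(-x)\,\Phi\big(-(m+x)/\sigma\big).\tag{3}$$

Letting $x\to\infty$ shows that $\ell_\sigma\equiv+\infty$ for $\sigma>\bar\sigma$. For $\sigma<\bar\sigma$, the function $\ell_\sigma$ is finite and, by dominated convergence, vanishes at $+\infty$.

If $\bar\sigma=0$ then $L_\lambda\equiv+\infty$, so **we assume $\bar\sigma>0$ throughout**. Then $L_\lambda$ is lower semicontinuous by Fatou's lemma and has compact sublevel sets, so global minimisers $(\mu_\lambda,\Sigma_\lambda)$ exist. We call $\ell$ *margin maximising on a sample* if $\mu_\lambda/\|\mu_\lambda\|\to u_*$ as $\lambda\to0$ for every choice of minimisers.

## 1. The sufficient condition

When $\bar\sigma<\infty$, we define the *effective loss*

$$\tilde\ell(t)=\inf_{0<\sigma\le\bar\sigma}\big\{\ell_\sigma(t)+\log(\bar\sigma/\sigma)\big\}.$$

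**Proposition 1.** *Suppose that $\bar\sigma<\infty$. Then $\tilde\ell$ is positive, non-increasing and vanishes at $+\infty$. Moreover, $\tilde\ell\ge\ell/2$ and*

$$\liminf_{t\to+\infty}t^{-2}\log\tilde\ell(t)\ge-1/(2\bar\sigma^2).\tag{4}$$

*Proof.* Each $\ell_\sigma$ is non-increasing, and $\limsup_{t\to\infty}\tilde\ell(t)\le\log(\bar\sigma/\sigma)$ for every $\sigma<\bar\sigma$. Eq. (3) with $x=-m$ gives $\ell_\sigma\ge\ell/2$. Now fix $x>0$ with $\ell(-x)>0$, and $\sigma_0<\bar\sigma$. Treating $\sigma\le\sigma_0$ and $\sigma>\sigma_0$ separately, we obtain for $t\ge0$

$$\tilde\ell(t)\ge\min\big\{\log(\bar\sigma/\sigma_0),\ \ell(-x)\Phi(-(t+x)/\sigma_0)\big\}.$$

This proves positivity and, as $\sigma_0\uparrow\bar\sigma$, Eq. (4). □

Our two criteria are the following, each required for all $\varepsilon\in(0,1)$:

$$\bar\sigma<\infty\quad\text{and}\quad\lim_{t\to+\infty}\frac{\tilde\ell((1-\varepsilon)t)}{\tilde\ell(t)}=+\infty,\tag{A}$$

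$$\bar\sigma<\infty\quad\text{and}\quad\lim_{t\to+\infty}\frac{\ell((1-\varepsilon)t)}{\tilde\ell(t)}=+\infty.\tag{B}$$

Since $\tilde\ell\ge\ell/2$, condition (B) implies both (A) and Eq. (1).

**Theorem 1.** *Under (A), $\ell$ is margin maximising on every linearly independent sample. Under (B), it is margin maximising on every separable sample.*

*Proof.* We adapt the comparison with $u_*$ used by (Rosset et al., 2003). Let $\Sigma_*$ maximise $\det\Sigma$ over the compact set of positive semidefinite matrices with $z_i^T\Sigma z_i\le\bar\sigma^2$ for all $i$. Put $\tilde L=L_\lambda+\frac12\log\det\Sigma_*$.

Wherever $\tilde L$ is finite we have $\sigma_i\le\bar\sigma$ for all $i$, hence $\det\Sigma\le\det\Sigma_*$. Therefore

$$\tilde L(\mu,\Sigma)\ge\phi(\min_im_i)+\tfrac\lambda2\|\mu\|^2\tag{5}$$

with $\phi=\ell/2$. If the $z_i$ are linearly independent, let $Z$ be the matrix with these columns. Hadamard's inequality applied to $Z^T\Sigma Z$ gives $Z^T\Sigma_*Z=\bar\sigma^2I$ and $\det\Sigma/\det\Sigma_*\le\prod_i(\sigma_i/\bar\sigma)^2$. In that case Eq. (5) also holds with $\phi=\tilde\ell$. Under either hypothesis, the corresponding $\phi$ is positive and non-increasing, and $\phi((1-\varepsilon)t)/\tilde\ell(t)\to\infty$.

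For $\sigma'\le\sigma$ we have $\ell_{\sigma'}(t)\le\mathbb E\,\ell(t-\sigma|G|)\le2\ell_\sigma(t)$. Evaluate $\tilde L$ at $(tu_*/\gamma_*,(\sigma/\bar\sigma)^2\Sigma_*)$ with $t>0$, use $d\le n$, and take the infimum over $\sigma\le\bar\sigma$:

$$\min\tilde L\le2n\,\tilde\ell(t)+\tfrac\lambda2\big(t^2/\gamma_*^2+\operatorname{tr}\Sigma_*\big).\tag{6}$$

Thus $\min\tilde L\to0$ as $\lambda\to0$. By Eq. (5), the smallest margin of $\mu_\lambda$ diverges, and so does $\|\mu_\lambda\|$.

Take $t=(1-\varepsilon)\gamma_*\|\mu_\lambda\|$. For small $\lambda$, the bracket in Eq. (6) is at most $\|\mu_\lambda\|^2$, so

$$\phi(\min_im_i)\le2n\,\tilde\ell(t)<\phi((1-\varepsilon)t).$$

Hence $\min_im_i>(1-\varepsilon)^2\gamma_*\|\mu_\lambda\|$. Every limit point of $\mu_\lambda/\|\mu_\lambda\|$ therefore has margin $\gamma_*$ and equals $u_*$. □

### 1.1. Interpretation

A larger margin lets the approximation spread out, and the entropy term rewards this. The reward is exhausted only if the loss caps the standard deviation, which is the meaning of $\bar\sigma<\infty$. Condition (A) is Eq. (1) for the loss that remains once the standard deviation has been optimised. With dependent points, some $\sigma_i$ may be forced to stay below the cap. Condition (B) says that this makes no difference at first order.

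## 2. The necessary condition

We now show that both criteria are forced by two fixed samples,

$$\mathcal S_2=\{e_1,\,2e_2\},\qquad\mathcal S_4=\{e_1,\,2e_2,\,e_3,\,\tfrac12e_3\}.$$

Their maximal margin directions are proportional to $(1,\frac12)$ and $(1,\frac12,2)$.

When all points lie on coordinate axes, Hadamard's inequality makes $\Sigma_\lambda$ diagonal, and Eq. (2) splits into one problem per coordinate. Consider the scalar problem

$$V(\lambda)=\min_{t\in\mathbb R,\ s>0}\Big\{\ell_s(t)-\log s+\frac\lambda2(t^2+s^2)\Big\}.\tag{7}$$

If $ce_j$ is the only point on its axis, then $(c\mu_j,c\Sigma_{jj}^{1/2})$ solves Eq. (7) with $\lambda/c^2$ in place of $\lambda$.

**Proposition 2.** *As $\lambda\to0$, we have $V(\lambda)\to-\log\bar\sigma$, and any minimisers of Eq. (7) satisfy $t\to+\infty$ and $s/t\to0$.*

*Proof.* A minimiser has $s\le\bar\sigma$ and $V(\lambda)\ge-\log s$. Testing with a fixed $s<\bar\sigma$ and a large $t$ gives $\limsup V(\lambda)\le-\log\bar\sigma$. Hence $V(\lambda)\to-\log\bar\sigma$, and $s\to\bar\sigma$ along minimisers. If $\bar\sigma<\infty$, then $\tilde\ell(t)\le V(\lambda)+\log\bar\sigma\to0$. So $t\to\infty$ while $s$ stays bounded.

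Suppose that $\bar\sigma=\infty$. Compare the minimiser $(t,s)$ with $(t',s/2)$, where $t'=(t^2+3s^2/4)^{1/2}$. The penalties are equal, so $\ell_s(t)\le\ell_{s/2}(t')+\log2$. For $x\le0$ we have $|t-x|\le t'-x$. The ratio of the $N(t',s^2/4)$ density to the $N(t,s^2)$ density at $x$ is thus at most

$$2\exp\big(-3(t'-x)^2/(2s^2)\big)\le2e^{-9/8}<2/3.$$

It follows that $\ell_{s/2}(t')\le\ell(0)+\frac23\ell_s(t)$, and so $\ell_s(t)\le3(\ell(0)+\log2)$. By Eq. (3), the product $\ell(-s)\Phi(-1-t/s)$ is bounded. Since $s\to\infty$ and $\ell(-\infty)=\infty$, we get $t/s\to+\infty$. □

The function $V$ is concave, and $(t^2+s^2)/2$ is a supergradient for every minimiser. Outside a countable set of $\lambda$, all minimisers therefore share the same value of $t^2+s^2$.

Given $c>1$, choose $\lambda_0$ so that every $\lambda_k=c^{-2k}\lambda_0$ avoids this set, and call the common value $R_k$. By Proposition 2, any minimiser at $\lambda_k$ has $t\sim R_k^{1/2}$ as $k\to\infty$. Testing the problem at $\lambda_j$ with a minimiser at $\lambda_{j+1}$ gives $V(\lambda_j)-V(\lambda_{j+1})\le\frac12(\lambda_j-\lambda_{j+1})R_{j+1}$. Summing over $j\ge k$,

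$$V(\lambda_k)+\log\bar\sigma\le\frac{1-c^{-2}}2\sum_{j\ge k}\lambda_jR_{j+1}.\tag{8}$$

This already shows that an infinite critical scale leads to narrow margins.

**Proposition 3.** *Let $\bar\sigma=\infty$, $c>1$ and $n\ge2$. On the sample $\{e_1,ce_2,\dots,ce_n\}$, every choice of minimisers satisfies*

$$\liminf_{\lambda\to0}\ \min_i\frac{\mu_\lambda^Tz_i}{\|\mu_\lambda\|}\le\frac1{\sqrt n},$$

*whereas $\gamma_*=(1+(n-1)/c^2)^{-1/2}$ tends to $1$ as $c\to\infty$.*

*Proof.* The series in Eq. (8) diverges, so $\limsup R_{k+1}/R_k\ge c^2$ by the ratio test. At $\lambda_k$ we have $\mu_1^2\sim R_k$ and $\mu_j^2\sim R_{k+1}/c^2$ for $j\ge2$. Hence $\liminf\mu_1/\|\mu\|\le n^{-1/2}$. □

For the rest of this section take $c=2$. Suppose that $\mu_\lambda/\|\mu_\lambda\|\to u_*$ on $\mathcal S_2$ or on $\mathcal S_4$, for *some* choice of minimisers. Let $(t_k,s_k)$ be the scalar minimiser given by the first coordinate at $\lambda_k$. The next step is a discrete form of Karamata's integration theorem (Bingham et al., 1987).

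**Proposition 4.** *We have $t_{k+1}/t_k\to1$ and $\bar\sigma<\infty$. In addition,*

$$\Delta_k:=\ell_{s_k}(t_k)+\log(\bar\sigma/s_k)=o(\lambda_kt_k^2).$$

*Proof.* Convergence to $u_*$ gives $2\mu_2/\mu_1\to1$. At $\lambda_k$ we have $\mu_1=t_k\sim R_k^{1/2}$ and $2\mu_2\sim R_{k+1}^{1/2}$. So $R_{k+1}/R_k\to1$ and $t_{k+1}/t_k\to1$.

For $\eta\in(0,1)$ and large $k$, the right side of Eq. (8) is at most $\frac38\lambda_kR_k\sum_{i\ge0}4^{-i}(1+\eta)^{i+1}$. This is finite, so $\bar\sigma<\infty$. Letting $\eta\to0$,

$$\Delta_k+\tfrac12\lambda_kR_k=V(\lambda_k)+\log\bar\sigma\le\big(\tfrac12+o(1)\big)\lambda_kR_k.$$

As $\Delta_k\ge0$, the claim follows. □

The loss at $t_k$ is thus negligible next to the penalty. At a slightly smaller margin it is not.

**Proposition 5.** *Fix $\varepsilon\in(0,1)$. For either sample, $\tilde\ell((1-\varepsilon)t_k)\ge(\varepsilon/2-o(1))\lambda_kt_k^2$. For $\mathcal S_4$, we also have $\ell((1-\varepsilon)t_k)\ge(\varepsilon-o(1))\lambda_kt_k^2$.*

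*Proof.* Testing Eq. (7) at $t=(1-\varepsilon)t_k$ gives

$$\tfrac12\lambda_kt_k^2\le V(\lambda_k)+\log\bar\sigma\le\tilde\ell((1-\varepsilon)t_k)+\tfrac12\lambda_k\big((1-\varepsilon)^2t_k^2+\bar\sigma^2\big).$$

This proves the first bound.

On $\mathcal S_4$, the third coordinate minimises

$$\ell_s(t)+\ell_{s/2}(t/2)+\log(\bar\sigma/s)+\tfrac12\lambda_k(t^2+s^2).$$

Convergence to $u_*$ gives $\mu_3\sim2t_k$, so the minimum is at least $(2-o(1))\lambda_kt_k^2$. Test with $t=(2-\varepsilon)t_k$ and $s=s_k$. The variable $t/2+s_kG/2$ is the midpoint of $(1-\varepsilon)t_k$ and $t_k+s_kG$, so it is at least the smaller of the two. Hence

$$\ell_{s_k/2}(t/2)\le\ell((1-\varepsilon)t_k)+\ell_{s_k}(t_k).$$

Also $\ell_{s_k}(t)\le\ell_{s_k}(t_k)$. The minimum is therefore at most

$$2\Delta_k+\ell((1-\varepsilon)t_k)+\tfrac12\lambda_k\big((2-\varepsilon)^2t_k^2+\bar\sigma^2\big).$$

We conclude by Proposition 4, since $2-(2-\varepsilon)^2/2\ge\varepsilon$. □

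**Theorem 2.** *The following are equivalent:*

1. *$\ell$ is margin maximising on every separable sample;*
2. *$\mu_\lambda/\|\mu_\lambda\|\to u_*$ on $\mathcal S_4$ for some choice of minimisers;*
3. *condition (B) holds.*

*The same equivalence holds with linearly independent samples, $\mathcal S_2$ and condition (A).*

*Proof.* By Theorem 1, only the implication from 2 to 3 remains. Let $\phi=\ell$ for $\mathcal S_4$ and $\phi=\tilde\ell$ for $\mathcal S_2$. Since $\tilde\ell(t_k)\le\Delta_k$, Propositions 4 and 5 give $\phi((1-\varepsilon/2)t_k)/\tilde\ell(t_k)\to\infty$.

For large $t$, let $k$ be the last index with $t_k\le t$. Then $k\to\infty$ and $t/t_k\to1$ as $t\to\infty$. Eventually $\phi((1-\varepsilon)t)\ge\phi((1-\varepsilon/2)t_k)$, while $\tilde\ell(t)\le\tilde\ell(t_k)$. The required ratio thus diverges. □

## 3. Probabilistic interpretation of the characterisation

In the latent threshold model, the label is $-1$ when $\beta^Th(\mathbf x)$ plus an error with c.d.f. $F$ is negative. Let $F$ be continuous with $0<F<1$. The negative log-likelihoods of the two classes, as functions of the margin, are

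$$\ell^-(t)=-\log F(t),\qquad\ell^+(t)=-\log(1-F(-t)).$$

They coincide when $F$ is symmetric, which is the case treated in (Buet-Golfouse, 2021). In general, each term of Eq. (2) uses the loss of its own class. We assume that both critical scales are positive, since otherwise the objective is identically infinite on any sample containing both classes.

**Theorem 3.** *(i) If $F$ is symmetric and margin maximising on $\mathcal S_2$, then there is $c>0$ such that $F(-t)\le\exp(-e^{ct^2})$ for arbitrarily large $t$.*

*(ii) There is one separable sample of eight points in $\mathbb R^6$ on which $\mu_\lambda/\|\mu_\lambda\|$ fails to converge to $u_*$, for every such $F$, symmetric or not, and every choice of minimisers.*

*Proof.* Part (i) restates $\bar\sigma<\infty$.

For (ii), take a copy of $\mathcal S_4$ with label $+1$ in the first three coordinates and a copy with label $-1$ in the last three. The problem splits by coordinates, and $u_*$ is proportional to $(1,\frac12,2,1,\frac12,2)$. If convergence held, Theorem 2 would give (B) for both $\ell^+$ and $\ell^-$.

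Condition (B) and Eq. (4) imply that $\ell^+(t)\ge e^{-Ct^2}$ for some $C$ and all large $t$. Since $\ell^+(t)\le2F(-t)$ for large $t$, we obtain

$$\ell^-(-t)=-\log F(-t)\le Ct^2+\log2.$$

The critical scale of $\ell^-$ is then infinite, which contradicts (B). □

The obstruction is that one tail of $F$ has two roles. It must be doubly exponentially thin along a sequence to cap the variance for one class. It must also dominate some Gaussian tail for the other class to satisfy (B).

## 4. Some examples

### 4.1. Usual loss functions

As $t\to\infty$, the value $\ell(-t)$ grows like $e^t$ for the exponential loss, like $t$ for the logistic and hinge losses, and like $t^2/2$ for the Probit loss. For Student errors with $\nu$ degrees of freedom, including the Cauchy case, it grows like $\nu\log t$. All these losses have $\bar\sigma=\infty$, so none is margin maximising even on $\mathcal S_2$.

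### 4.2. A convex loss that works on every separable sample

Fix $c>0$. Let $\ell(t)=e^{-t}$ for $t\ge0$ and $\ell(t)=e^{-t+ct^2}$ for $t<0$. This loss is convex and continuously differentiable, and $\bar\sigma^2=1/(2c)$. We have

$$\tilde\ell(t)\le\ell_{\bar\sigma}(t)\le\mathbb E\,e^{-t-\bar\sigma G}+\sqrt{c/\pi}\int_0^\infty e^{x+cx^2-c(t+x)^2}\,dx=O(e^{-t}).$$

So (B) holds. Theorem 3(ii) is therefore a limitation of likelihoods, and does not apply to margin losses in general.

### 4.3. A latent distribution that attains the threshold

Fix $c>0$ and let $F$ be symmetric with $F(-x)=2^{-\exp(cx^2)}$ for $x\ge0$. Then $\ell(-x)=e^{cx^2}\log2$ and $\bar\sigma^2=1/(2c)$.

The negative half-line contributes $O(\int_0^\infty e^{cx^2-c(t+x)^2}dx)=O(e^{-ct^2})$ to $\ell_{\bar\sigma}(t)$. On the positive half-line, $\ell(x)=O(e^{-Bx^2})$ for every $B>0$, which contributes $O(\exp(-\frac{Bc}{B+c}t^2))$. Together with Eq. (4), this gives $\log\tilde\ell(t)\sim-ct^2$.

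Hence (A) holds, and this distribution is margin maximising on every linearly independent sample. The bound of Theorem 3(i) is sharp.

### 4.4. Fat tails at the threshold

Making the tail of the last example *thinner* can destroy margin maximisation. In fact, every positive tail index reappears in the effective loss.

**Proposition 6.** *Let $\xi>0$ and $a=1/(1+\xi)$. If $F$ is symmetric with $F(-x)=2^{-\exp(x^2/2+x^{1+a})}$ for $x\ge0$, then $\bar\sigma=1$ and $\tilde\ell(t)\sim a(1-a)^\xi t^{-\xi}$. In particular, (A) fails.*

*Proof.* Write $\sigma^{-2}=1+2\delta$, so that $\log(1/\sigma)\sim\delta$ as $\delta\to0$. The negative half-line contributes to $\ell_\sigma(t)$ the amount

$$\frac{\log2}{\sigma\sqrt{2\pi}}\int_0^\infty\exp\Big(x\big[x^a-\delta x-(1+2\delta)t\big]-(\tfrac12+\delta)t^2\Big)dx.$$

The positive half-line contributes at most $\ell(t/2)+\ell(0)\Phi(-t/2)=o(t^{-\xi})$.

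Put $\delta(r)=a(1-a)^\xi r^{-\xi}$. The maximum of $x^a-\delta(r)x$ equals $r$ and is attained at $x_r=(r/(1-a))^{1/a}$. With $\delta=\delta(t-1)$, the square bracket is at most $-1$, so the integral is $O(e^{-t^2/2})$. This gives $\tilde\ell(t)\le(1+o(1))\delta(t)$.

Conversely, fix $\eta>0$ and let $r=(1+\eta)t$. If $\delta\le\delta(r)$ and $t$ is large, the bracket exceeds $\eta t/2$ on $[x_r,x_r+1]$. Since $x_r/t\to\infty$, the integral diverges uniformly in such $\delta$. If $\delta>\delta(r)$, then $\log(1/\sigma)\ge(1-o(1))\delta(r)$. Letting $\eta\to0$ completes the proof. □

## 5. The cost of the usual loss functions

In this section, $H(t)=\log\ell(-t)$ is regularly varying with index $a\in[0,2)$. This covers all the losses of Section 4.1.

Let $\mathcal P_\gamma$ be the class of distributions of $z=yh(\mathbf x)$, in any finite dimension, with two properties. The support is a linearly independent subset of the unit ball, and some unit vector $u$ has $u^Tz\ge\gamma$ almost surely. For $n$ independent training points and an independent test point $z$, put

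$$\mathcal E_n(\gamma)=\sup_{P\in\mathcal P_\gamma}\ \limsup_{\lambda\to0}\ \mathbb P(\mu_\lambda^Tz\le0).$$

### 5.1. The limiting classifier

We first need the limit direction, which is an analytic centre in the spirit of (Trafalis and Malyscheff, 2002).

**Proposition 7.** *Suppose that the set $D$ of distinct sample points is linearly independent. Then $\mu_\lambda/\|\mu_\lambda\|\to w/\|w\|$, where $w$ is the unique minimiser of $\frac12\|w\|^2-\sum_{z\in D}\log w^Tz$.*

*Proof.* Put $s=\lambda^{-1/2}$ and $K^2=2H(s)$. Substitute $\mu=s\nu$ and $\Sigma=s^2S/K^2$, and write $r_i=\nu^Tz_i$ and $\rho_i^2=z_i^TSz_i$. Up to a constant, Eq. (2) becomes

$$\sum_iA_s(r_i,\rho_i)+J(\nu,S)+\frac{\operatorname{tr}S}{2K^2},$$

where $A_s(r,\rho)=\mathbb E\,\ell(s(r+\rho G/K))$ and $J=\frac12\|\nu\|^2-\frac12\log\det S$. For $r>0$, let $\psi(r)=\inf_{x>0}(r+x)x^{-a/2}$. This is a positive multiple of $r^\theta$, where $\theta=1-a/2$. Let $J_*$ be the infimum of $J$ subject to $r_i>0$ and $\rho_i\le\psi(r_i)$ for all $i$.

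We first show that $A_s(r,\rho)\to0$ if $\rho<\psi(r)$. Choose $\delta>0$ such that $r'=r-2\delta>0$ and $\rho<\psi(r')$, and let $X=r+\rho G/K$. On $\{X\ge\delta\}$ we have $\ell(sX)\le\ell(s\delta)\to0$. On $\{X<\delta\}$, put $x=2\delta-X>\delta$. Then $\ell(sX)\le e^{H(sx)}$ and $(r'+x)^2=\rho^2G^2/(2H(s))$.

A regularly varying function $f$ of negative index $-b$ satisfies $f(sx)/f(s)\to x^{-b}$ uniformly on $x\ge\delta$ (Bingham et al., 1987, Theorem 1.5.2). Applying this to $H(t)/t^2$,

$$\frac{H(sx)}{H(s)(r'+x)^2}\le\psi(r')^{-2}+o(1)\quad\text{uniformly in }x\ge\delta.$$

So $H(sx)\le\eta G^2/2$ for some $\eta<1$ and all large $s$. Since $\mathbb P(X<\delta)\to0$, dominated convergence gives $A_s\to0$. Shrinking a feasible $S$ slightly, we see that the minimum of the objective is at most $J_*+o(1)$.

Now consider minimisers. We have $-\frac12\log\det S+\operatorname{tr}S/(2K^2)\ge-d\log K$, so Eq. (3) gives, for every $x>0$,

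$$e^{H(sx)}\,\Phi\big(-K(r_i+x)/\rho_i\big)\le A_s(r_i,\rho_i)\le d\log K+O(1).\tag{9}$$

Taking $x=1$ shows that $\rho_i\le2(|r_i|+1)$ for large $s$. Hence $\operatorname{tr}S=O(1+\|\nu\|^2)$. As $J\le J_*+o(1)$, the pair $(\nu,S)$ stays bounded and $\det S$ stays away from zero.

Pass to a convergent subsequence, take logarithms in Eq. (9) and divide by $H(s)$. The limit satisfies $r_i+x\ge\rho_ix^{a/2}$ for all $x>0$. Since $a<2$ and $\rho_i>0$, this forces $r_i>0$ and $\rho_i\le\psi(r_i)$. The limit therefore attains $J_*$.

By Hadamard's inequality, minimising $J$ over the feasible $S$ leaves $\frac12\|\nu\|^2-\theta\sum_{z\in D}\log\nu^Tz$ plus a constant. Thus $\nu\to\sqrt\theta\,w$. □

### 5.2. Worst-case test error

**Theorem 4.** *For all $n\ge1$ and $\gamma\in(0,1]$, we have $\mathcal E_n(\gamma)\le1/(\gamma\sqrt{n+1})$. If $0<\varepsilon\le1/8$, $\gamma\le\varepsilon^2$ and $\gamma\sqrt n\ge1/\varepsilon$, then*

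$$\mathcal E_n(\gamma)\ge\frac{1-6\varepsilon}{\gamma\sqrt n}.$$

*Proof.* Each $P\in\mathcal P_\gamma$ has finite support. By Proposition 7, the limiting error lies between $\mathbb P(w^Tz<0)$ and $\mathbb P(w^Tz\le0)$. The first-order condition reads $w=\sum_{z\in D}z/(w^Tz)$, which gives $\|w\|^2=|D|$.

*Upper bound.* We use the leave-one-out method (Vapnik, 1998). For a sample of size $n+1$, multiplying the first-order condition by $u$ gives $\sum_{z\in D}1/(w^Tz)\le\sqrt{n+1}/\gamma$.

Removing one copy of a repeated point leaves $w$ unchanged. Removing an unrepeated point $z$ gives an objective that is $1$-strongly convex and has gradient $z/(w^Tz)$ at $w$. Its minimiser $w'$ thus satisfies $\|w-w'\|\le1/(w^Tz)$. So $w'^Tz\le0$ implies $w^Tz\le1$. At most $\sqrt{n+1}/\gamma$ points have this property, and exchangeability concludes.

*Lower bound.* Let $b=1-\varepsilon^2$ and let $u,v,e_1,\dots,e_{2N}$ be orthonormal. The *ordinary* points are $\gamma u+bv+\gamma e_j$ for $j\le N$. The *rare* points are $\gamma u-\varepsilon v+be_j$ for $j>N$. Draw a uniform rare point with probability $p=e^{-5\varepsilon}/(\gamma\sqrt n)$, and a uniform ordinary point otherwise. This distribution belongs to $\mathcal P_\gamma$.

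Suppose that all $n+1$ draws are distinct, that the test point is rare, and that the number $k$ of rare training points is at most $k_0=e^{-4\varepsilon}\sqrt n/\gamma$. Note that $k_0\le\varepsilon n$. By symmetry, the ordinary training points share a margin $M$ under $w$, and the rare ones share a margin $m$. Put $A=(n-k)/M$ and $Q=k/m$, with $Q=0$ if $k=0$. Then $u^Tw=\gamma(A+Q)$ and $v^Tw=bA-\varepsilon Q$. The margin of the test point is

$$T=\gamma u^Tw-\varepsilon v^Tw=(\gamma^2+\varepsilon^2)Q-(\varepsilon b-\gamma^2)A.$$

Assume that $T\ge0$. Then

$$A\le\varepsilon\,\frac{1+\varepsilon^2}{1-\varepsilon^2-\varepsilon^3}\,Q\le\varepsilon(1+\varepsilon)Q,$$

and in particular $k\ge1$. From $m=T+b^2/m$ we get $m\ge b$, so $Q\le k/b$. Using $v^Tw\le\gamma u^Tw/\varepsilon$ and $1/M\le A$,

$$M=\gamma u^Tw+b\,v^Tw+\gamma^2/M\le\gamma^2(A+Q)(2+1/\varepsilon).$$

Combining these bounds with $b^{-2}\le e^\varepsilon$,

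$$n-k=AM\le(1+\varepsilon)(1+2\varepsilon)^2b^{-2}\gamma^2k^2\le e^{6\varepsilon}\gamma^2k_0^2=e^{-2\varepsilon}n<(1-\varepsilon)n.$$

This contradicts $k\le\varepsilon n$, so $T<0$.

Finally, $k_0\ge(1+\varepsilon)np$ and $np\ge\varepsilon^{-5}/2$. Chebyshev's inequality gives $\mathbb P(k>k_0)\le2\varepsilon^3\le\varepsilon/4$. For large $N$, whatever the types of the draws, a repetition has probability at most $\varepsilon/4$. The error is therefore at least $p(1-\varepsilon/2)\ge(1-6\varepsilon)/(\gamma\sqrt n)$. □

### 5.3. Discussion

With Probit or logistic errors, the posterior mode tends to the maximal margin classifier, whose expected error on $\mathcal P_\gamma$ is at most $1/(\gamma^2(n+1))$ (Vapnik, 1998). By Theorem 1, the variational mean with the loss of Section 4.2 has the same limit. In the regime of Theorem 4, the usual losses are worse by a factor of at least order $\gamma\sqrt n$.

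A standard volume argument shows that the exact posterior does not have this defect. By dominated convergence, the posterior mean of $\sqrt\lambda\,\beta$ tends to the mean of the standard Gaussian measure $\pi$ conditioned on the cone $\mathcal V=\{\beta:\min_i\beta^Tz_i>0\}$.

Let $t=\sqrt{2\log4n}$. The symmetric set $\{\max_i|\beta^Tz_i|<t\}$ has measure at least $1/2$, and its translate by $tu/\gamma$ lies in $\mathcal V$. Translating a symmetric set by a vector $v$ multiplies its measure by at least $e^{-\|v\|^2/2}$. Hence $\pi(\mathcal V)\ge\frac12(4n)^{-1/\gamma^2}$.

A fixed $\beta$ with test error above $\eta$ lies in $\mathcal V$ with probability at most $e^{-n\eta}$. A draw from the conditioned measure thus has error above $\eta$ with probability at most $2(4n)^{1/\gamma^2}e^{-n\eta}$. Integrating, its expected error is at most $(2+\gamma^{-2}\log4n)/n$. A log-concave measure gives mass at least $1/e$ to every half-space containing its mean (Lovász and Vempala, 2007). The limiting posterior mean therefore has expected error at most $e(2+\gamma^{-2}\log4n)/n$.

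## 6. Conclusion

The boundary between thin and fat tails identified in (Buet-Golfouse, 2021) is specific to the posterior mode. For the Gaussian variational mean, conditions (A) and (B) take its place. Gaussian and Cauchy errors then fall on the same side. A symmetric distribution needs a doubly exponential tail, along a sequence, to maximise the margin on linearly independent samples, and no latent distribution of the kind considered here does so on all separable samples.

All our results let $\lambda\to0$ on a fixed sample. We give no rate for this convergence, and Theorem 4 says nothing about a prior variance tuned on the data. Expectation propagation, sparse or mean-field approximations, and the bounded losses that arise from label noise remain to be examined.
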